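# Negatively Associated Rounding in Matroid Polytopes Depends on the Characteristic of the Field

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chekuri, Vondrák and Zenklusen showed that every point $x$ of a matroid base polytope can be rounded to a random base with marginals $x$ and negatively correlated coordinates. We show that the coordinates cannot always be made *negatively associated*. For every prime $p$ we construct a matroid representable over $\mathbb F_p$, and a point of its base polytope, that is not the marginal vector of any negatively associated distribution on bases. Together with known properties of determinantal measures, this gives a dichotomy: negatively associated rounding is possible at every point of every matroid representable over a field if and only if the field has characteristic zero.**

**The obstruction uses only the inequalities for events of the form "the base contains $S$" and "the base avoids $T$". On an infinite family of $n$-element instances, every random base with approximately the prescribed marginals violates one of these inequalities by a factor $e^{\Omega(n)}$, while a factor $4^r$ is always attainable in rank $r$. We also show that for each prime power $q$ there is a constant $c_q$ such that every simple rank-$r$ matroid representable over $\mathbb F_q$ with more than $c_q r^2$ elements has a point with no negatively associated rounding.**

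## I. Introduction

A dependent rounding scheme turns a fractional solution into a random integral solution that obeys hard constraints and has the right expectation. Its usefulness depends on how much of the theory of independent random variables still applies to the output. The schemes of Srinivasan [22] and Gandhi et al. [9], and the maximum entropy spanning trees of Asadpour et al. [1], recover Chernoff bounds through negative dependence.

Chekuri, Vondrák and Zenklusen [4] determined the exact reach of the simplest such property. Call a random set $X$ with marginals $x$ *negatively correlated* if, for every set $S$,
$$\Pr[S\subseteq X]\le\prod_{i\in S}x_i\qquad\text{and}\qquad\Pr[S\cap X=\emptyset]\le\prod_{i\in S}(1-x_i).$$
Their swap rounding achieves this in every matroid base polytope. Their Theorem I.1 states that projections of such polytopes are the only $0/1$ polytopes in which it can always be achieved.

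The standard stronger notion is *negative association* [14], [6]. It asks that any two non-decreasing functions of disjoint sets of coordinates have non-positive covariance. It is inherited by non-decreasing functions of disjoint groups of variables, so it can be carried from one stage of an analysis to the next. Negatively associated rounding is available for cardinality constraints and for spanning trees [7], [16]. This leads to the question studied here. Does the characterization of [4] survive when negative correlation is replaced by negative association? In other words, does every point of every matroid base polytope have a negatively associated rounding?

**Our contribution.** The answer is no, regardless of running time. For linear matroids it is governed by the field.

**Theorem I.1.** *For a field $\mathbb F$, the following are equivalent:*

1) *For every matroid $\mathcal M$ representable over $\mathbb F$ and every point $x$ of its base polytope, there is a negatively associated random base of $\mathcal M$ with marginals $x$.*
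2) *$\mathbb F$ has characteristic zero.*

The implication 2) $\Rightarrow$ 1) is a standard consequence of Lyons's work on determinantal measures [16]. The converse is our main result. We prove it for a small subfamily of the inequalities that define negative association, and we then show that these inequalities can be forced to fail by an exponential factor.

**Where the field enters.** We start with a family of vectors spanning a space $V$, and a point $y$ of its base polytope. We attach an element $w$ of tiny marginal, together with a collection of lines. If a base contains $w$ and one point of each line, then those points determine a vector $e\in V$. The rest of the base is a set $U$ spanning a hyperplane of $V$ that misses $e$.

As the marginal of $w$ tends to zero, negative association has two effects. For each $e$, the conditional marginals of $U$ are at most $y$. Moreover, the weight of the pair $(U,e)$ depends on $e$ only through the scalar $h_U(e)$, where $h_U$ is a linear functional defining the hyperplane. For determinantal measures over $\mathbb C$, this dependence is a factor $|h_U(e)|^2$. Over $\mathbb F_p$ we can remove it by summing over the non-zero multiples of $e$. The result is one weight function on the sets $U$ that respects the marginals for all $e$ at once. A counting argument shows that, for a suitable family of vectors, no such function exists. The full proof must also allow one line to contribute two points.

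**Discussion of prior work.** Earlier negative results concern particular distributions or stronger properties. Seymour and Welsh [21] found a binary matroid whose uniformly random base has a positively correlated pair. Such examples are studied further in [5], and Huh, Schröter and Wang [13] studied how large the correlation can be over a given field. These results rule out maximum entropy sampling, but leave all other distributions available. The way we attach lines and the element $w$ is modelled on the spike-like examples of [21], [13], in which all the lines pass through one point.

Brändén [3] showed that the bases of the Fano matroid are not the support of any strongly Rayleigh distribution [2]. This does not obstruct negative association. All rank-three matroids are Rayleigh [23], so their maximum entropy distributions are negatively associated by the argument of Feder and Mihail [7].

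In the positive direction, Peres, Singh and Vishnoi [19] proposed an unbiased rounding by a Gaussian walk, and announced as a consequence the construction of negatively associated distributions for all matroids. Theorem I.1 shows that no unbiased rounding can be negatively associated, in the standard sense above, at every point of every matroid base polytope. Qiu and Singla [20] introduced *weak negative regression*, the special case of negative association in which one of the two functions is a single coordinate. Our argument needs inequalities in which both events involve several coordinates, and it makes no claim about that weaker property.

**Organization.** Section I-A fixes terminology. Section II states the quantitative results, and Section III derives two consequences. Section IV contains the counting argument, and Section V connects it to rounding. Section VI treats characteristic zero and the exponential bounds.

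### A. Preliminaries

**Base polytopes and roundings.** For a matroid $\mathcal M$ on a ground set $N$, let $B(\mathcal M)$ be the convex hull of the indicator vectors of its bases. A *rounding* of $x\in B(\mathcal M)$ is a random base $X$ with $\Pr[i\in X]=x_i$ for all $i$. We write $x(S)=\sum_{i\in S}x_i$. A *family* of vectors may contain repetitions, which count as different elements.

**Cylinder inequalities.** A negatively associated random set $X$ satisfies, for all disjoint $S,T\subseteq N$,
$$\Pr[S\cup T\subseteq X]\ \le\ \Pr[S\subseteq X]\,\Pr[T\subseteq X],\tag{1}$$
$$\Pr[S\subseteq X]\,\Pr[T\cap X=\emptyset]\ \le\ \Pr[S\subseteq X,\ T\cap X=\emptyset].\tag{2}$$
We call these the *cylinder inequalities*. They hold *up to a factor $K$* if they all hold after the right-hand sides are multiplied by $K$.

**Limits.** The distributions on subsets of $N$ form a compact set. Negative association, and the cylinder inequalities up to any fixed factor, are preserved under limits.

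## II. Our Results

**The counterexample.** The following theorem proves 1) $\Rightarrow$ 2) in Theorem I.1, because a matroid representable over $\mathbb F_p$ is representable over every field of characteristic $p$.

**Theorem II.1.** *For every prime $p$ there are a matroid $\mathcal M$ representable over $\mathbb F_p$, a rational point $x\in B(\mathcal M)$, and $\varepsilon>0$ with the following property. No random independent set $X$ with $|\Pr[i\in X]-x_i|\le\varepsilon$ for all $i$ satisfies the cylinder inequalities. In particular, $x$ has no negatively associated rounding.*

Thus it does not help to scale $x$ by $1-\varepsilon$ and settle for an independent set. The matroid is explicit but very large, and we have not tried to reduce its size.

**The size of the violation.** One might hope to satisfy the cylinder inequalities up to a constant or polynomial factor. This is impossible too.

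**Theorem II.2.** *For every prime $p$ there is $c>0$ such that the following holds for infinitely many $n$. There are an $n$-element matroid $\mathcal M$ representable over $\mathbb F_p$ and a point $x\in B(\mathcal M)$ such that no random base $X$ with*
$$\sum_i\big|\Pr[i\in X]-x_i\big|\le cn$$
*satisfies the cylinder inequalities up to a factor $e^{cn}$.*

A simple exchange argument shows that this is optimal apart from the value of $c$.

**Proposition II.3.** *In a matroid of rank $r$, every point of the base polytope has a rounding that satisfies the cylinder inequalities up to a factor $4^r$.*

## III. Applications

**Other notions of negative dependence.** Say that $X$ has *conditional pairwise negative correlation* if, after conditioning on any values of any set of coordinates (with positive probability), every two remaining coordinates have non-positive covariance. Negative regression [6] and the stochastic covering property [18] each imply this directly from their definitions. For random sets of a fixed size, the Feder–Mihail theorem says that this property implies negative association ([7]; see also [17], [2]). Theorem II.1 therefore gives the following.

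**Corollary III.1.** *No rounding of the point $x$ in Theorem II.1 has conditional pairwise negative correlation, negative regression, or the stochastic covering property.*

**Dense matroids.** Call a matroid *roundable* if every point of its base polytope has a negatively associated rounding. Over a fixed finite field, roundable matroids cannot be much denser than graphs.

**Theorem III.2.** *For every $s\ge4$ there is a constant $C_s$ such that every simple roundable matroid of rank $r$ with no $U_{2,s}$-minor has at most $C_s r^2$ elements. In particular, a simple roundable rank-$r$ matroid representable over $\mathbb F_q$ has at most $C_{q+2}\,r^2$ elements.*

*Proof:* Roundability passes to minors. Indeed, write a minor as $\mathcal M/C\setminus D$ with $C$ independent and $D$ coindependent. Extend a point of its base polytope by $1$ on $C$ and $0$ on $D$, round it in $\mathcal M$, and discard the constant coordinates.

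The Growth Rate Theorem ([10]; see [11, Theorem 1.1]) applies to any minor-closed class that does not contain all simple rank-two matroids. It implies that either the simple rank-$r$ members of the class have $O(r^2)$ elements, or the class contains all $\mathbb F_q$-representable matroids for some prime power $q$. Apply it to the roundable matroids with no $U_{2,s}$-minor. Theorem II.1 excludes the second outcome. Finally, $U_{2,q+2}$ is not representable over $\mathbb F_q$. ∎

The order $r^2$ is attained by the graphic matroids of complete graphs. The theorem also shows that, for each $q$, all projective geometries over $\mathbb F_q$ of sufficiently large rank fail to be roundable.

We do not know whether there is an absolute constant $c>0$ such that, for every matroid and every $x\in B(\mathcal M)$, some negatively associated random independent set has marginals $cx$.

## IV. A Linear Obstruction

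In this section and the next, all vector spaces are over $\mathbb F_p$. Let $E$ be a finite family of non-zero vectors spanning a space $V$, and let $Z\subset V$ be a subspace of dimension at most one. Let $\mathcal U(Z)$ be the collection of independent sets $U\subseteq E$ for which $\operatorname{span}(U)\cap Z=0$ and
$$H_U:=\operatorname{span}(U)+Z$$
is a hyperplane of $V$.

**Definition IV.1.** *Let $y\in\mathbb R^E$. A* universal weight *for $(y,Z)$ is a function $\varphi:\mathcal U(Z)\to\mathbb R_{\ge0}$, not identically zero, such that*
$$\sum_{U:\ e\notin H_U}\varphi(U)\,\big(y_t-\mathbf 1[t\in U]\big)\ \ge\ 0\qquad\text{for all } e\in V,\ t\in E.\tag{3}$$

When the sets with $e\notin H_U$ have positive total weight, let $\nu_e$ be the distribution on them that is proportional to $\varphi$. Then (3) says that $\nu_e$ has marginals at most $y$.

We first exclude universal weights in one small configuration, with $Z=0$. We then combine many copies of it to handle $Z\neq 0$.

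### A. The basic block

Let $W=\mathbb F_p^{25}$, $D=W\setminus\{0\}$ and $k=|D|$. Let $V_0=W\oplus\mathbb F_p^D$, which has dimension $r_0=k+25$. For $d\in D$, let $a_d$ be the unit vector of $\mathbb F_p^D$ indexed by $d$, and let $b_d=a_d+d$. Put
$$E_0=\{a_d,b_d:d\in D\},\qquad \sigma=\frac{25}{k},\qquad \theta=\frac{1+\sigma}2+\frac{\sigma}{4k}.$$
Since $k\ge2^{25}-1$, we have $\sigma\le1$ and $\theta\le2/3$.

The vector with all coordinates $(1+\sigma)/2$ lies in the base polytope of $E_0$. To see this, choose a uniformly random basis of $W$. Take both $a_d$ and $b_d$ when $d$ is in that basis, and a random one of the two otherwise. The number $\theta$ is slightly larger than these marginals.

**Lemma IV.2.** *The family $E_0$ has no universal weight for $(\theta\mathbf 1,0)$.*

*Proof:* Suppose that $\varphi$ is one. Every $U\in\mathcal U(0)$ has $k+24$ elements. Let $Y_d$ be the hyperplane of $V_0$ on which the $a_d$-coordinate vanishes. It contains every element of $E_0$ except $a_d$ and $b_d$. Hence $H_U=Y_d$ exactly when $U$ contains neither $a_d$ nor $b_d$. In that case we say that $U$ has *type $d$*.

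A set has at most one type. The sets with no type meet every pair $\{a_d,b_d\}$, and we call them *wide*. Let $\alpha_d$ be the total weight of the sets of type $d$, let $\alpha=\sum_d\alpha_d$, and let $\omega$ be the total weight of the wide sets.

*A lower bound on $\omega$.* Fix $d$, and sum (3) over $e\in Y_d$ and $t\in\{a_d,b_d\}$. The number of vectors in $Y_d\setminus H_U$ is $0$ if $U$ has type $d$, and is $(1-1/p)|Y_d|$ otherwise. Therefore
$$\sum_{U\text{ not of type }d}\varphi(U)\,\big(2\theta-|U\cap\{a_d,b_d\}|\big)\ge0 .$$
Now sum over $d$. A wide set receives the coefficient
$$2\theta k-(k+24)=1+\sigma/2.$$
A set that has a type receives the coefficient
$$2\theta(k-1)-(k+24)=1+\sigma/2-2\theta\le-\sigma/2.$$
It follows that
$$\sigma\alpha\le(2+\sigma)\,\omega\le3\omega.\tag{4}$$

*An upper bound on $\omega$.* Let $\omega_d$ be the total weight of the wide sets $U$ with $d\notin H_U$. If $U$ is wide, then $W\not\subseteq H_U$, since otherwise $H_U$ would also contain every $a_d$ and would equal $V_0$. So at least $k/2$ vectors of $D$ lie outside $H_U$. This gives $\sum_d\omega_d\ge k\omega/2$.

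Fix $d$, and add the inequalities (3) for $(e,t)=(a_d,b_d)$ and $(e,t)=(b_d,a_d)$. The coefficient of $\varphi(U)$ is as follows.

- If $U$ has type $d$, it is $2\theta$.
- If $U$ has another type, or is wide with $d\in H_U$, then $a_d,b_d\in H_U$, and the coefficient is $0$.
- If $U$ is wide with $d\notin H_U$, then one of $a_d,b_d$ lies in $U$ and the other lies outside $H_U$. The coefficient is $\theta-1$.

Thus $(1-\theta)\omega_d\le2\theta\alpha_d$, and so $\omega_d\le4\alpha_d$. Summing over $d$ gives
$$k\omega\le8\alpha.\tag{5}$$

By (4) and (5), $25\omega=\sigma k\omega\le8\sigma\alpha\le24\omega$. Hence $\omega=0$, and then $\alpha=0$ by (4). This contradicts $\varphi\ne0$. ∎

### B. Many weakly connected blocks

Let $L=7p^{3r_0}$. Take copies $(V_1,E_1),\dots,(V_L,E_L)$ of $(V_0,E_0)$, which we call *blocks*. From now on,
$$V=V_1\oplus\dots\oplus V_L,\qquad r=Lr_0,\qquad E=E_1\sqcup\dots\sqcup E_L\sqcup R,$$
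where $R$ consists of one further copy of every non-zero vector of $V$. Fix a rational $\eta$ with
$$0<\eta r\le1-\frac{1+\sigma}{2\theta},$$
and define
$$y_t=(1-\eta)\frac{1+\sigma}2\quad(t\notin R),\qquad\qquad y_t=\frac{\eta r}{p^r-1}\quad(t\in R).$$
The point $y$ lies in the base polytope of $E$. It is the marginal vector obtained by taking, with probability $1-\eta$, the random base described above in every block, and with probability $\eta$, a uniformly random base inside $R$. Note that $y(E_g)=(1-\eta)r_0$ for each block, and $y(R)=\eta r$.

**Lemma IV.3.** *If $Z$ has dimension at most one and lies in the sum of three of the spaces $V_g$, then $E$ has no universal weight for $(y,Z)$.*

*Proof:* We may assume that $Z\subseteq V':=V_1\oplus V_2\oplus V_3$. Let $V''=V_4\oplus\dots\oplus V_L$, and let $r'=3r_0$ and $r''=r-r'$ be the two dimensions. Suppose that $\varphi$ is a universal weight.

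*Case 1: $V''\subseteq H_U$ for every $U$ in the support of $\varphi$.* Take $U_0$ in the support and $e\in V'\setminus H_{U_0}$, and draw $U$ from $\nu_e$. The set $U$ spans $V$ together with $Z$ and $e$, both of which lie in $V'$. So $U$ has at least $r''$ elements outside $V'$.

Let $Q\subseteq R$ consist of the $p^{r''}-1$ vectors $e+v$ with $0\neq v\in V''$. These vectors lie outside $V'$. None of them belongs to $U$, because $V''\subseteq H_U$ and $e\notin H_U$. Taking expectations, and using that $\nu_e$ has marginals at most $y$, we get
$$r''\ \le\ (1-\eta)r''+\eta r-y(Q)\ =\ r''+\eta r'-\eta r\,\frac{p^{r''}-1}{p^r-1}.$$
The last fraction is at least $p^{-r'}/2$. Hence $r\le2r'p^{r'}$, that is, $L\le6p^{3r_0}$. This contradicts the choice of $L$.

*Case 2: $V_g\not\subseteq H_{U_0}$ for some $g\ge4$ and some $U_0$ in the support.* Call $U$ *clean* if $U\cap R=\emptyset$. Since $Z\subseteq V'$, a clean set satisfies
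$$H_U\cap V_g=\operatorname{span}(U\cap E_g).$$
For each independent set $U'\subseteq E_g$ that spans a hyperplane of $V_g$, let $\varphi_g(U')$ be the total weight of the clean sets $U$ with $U\cap E_g=U'$. We claim that $\varphi_g$ is a universal weight for $(\theta\mathbf 1,0)$ on the block $E_g$.

Let $e\in V_g$. If the sets with $e\notin H_U$ have total weight zero, then (3) is trivial for $\varphi_g$ and $e$. Otherwise, a set drawn from $\nu_e$ is clean with probability at least $1-y(R)=1-\eta r>0$. Therefore, for $t\in E_g$,
$$\Pr_{U\sim\nu_e}[\,t\in U\mid U\text{ is clean}\,]\le\frac{y_t}{1-\eta r}\le\theta .$$
This is exactly (3) for $\varphi_g$. Taking $e\in V_g\setminus H_{U_0}$ also shows that $\varphi_g\neq0$. The claim follows, and it contradicts Lemma IV.2. ∎

## V. From Roundings to Universal Weights

### A. The matroid and the point

Keep $V$, $E$, $y$ and $r$ from Section IV-B. Fix coordinates on $V$ by choosing a basis in each block. Let $f_1,\dots,f_m$ be all the non-zero vectors of $V$ that have at most three non-zero coordinates. Each of them lies in the sum of three blocks.

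**Lemma V.1.** *Every subspace $Y\subseteq V$ of codimension at most two is spanned by the vectors $f_j$ that it contains.*

*Proof:* Choose at most two coordinate vectors whose images form a basis of $V/Y$. From each other coordinate vector, subtract the combination of the chosen ones that has the same image. This gives $\dim Y$ independent vectors in $Y$, each with at most three non-zero coordinates. ∎

Let $u_1,\dots,u_m$ be the standard basis of $\mathbb F_p^m$. In $V\oplus\mathbb F_p^m$ define
$$\Lambda_j=\{u_j+sf_j:s\in\mathbb F_p\}\quad(1\le j\le m),\qquad\qquad w=u_1+\dots+u_m .$$
Let $\mathcal M$ be the linear matroid on
$$N=E\sqcup\Lambda_1\sqcup\dots\sqcup\Lambda_m\sqcup\{w\}.$$
It has rank $r+m$. We call the sets $\Lambda_j$ *lines*. Any two points of $\Lambda_j$ span the same space as $u_j$ and $f_j$. So a base contains zero, one or two points of a line, and we call the line *empty*, *single* or *full* accordingly.

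Let $x^0$ equal $y$ on $E$, $1/p$ on every point of every line, and $0$ on $w$. A base of $E$ together with one point from each line is a base of $\mathcal M$, so $x^0\in B(\mathcal M)$. Choose $U^*\subseteq E$ of size $r-1$ that forms a basis of $V$ together with $f_1$. Then
$$B^*=U^*\cup\{w,\ u_1+f_1,\ u_2,\dots,u_m\}$$
is a base of $\mathcal M$. For $0<\delta<1$, put $x^\delta=(1-\delta)x^0+\delta\mathbf 1_{B^*}$. This point lies in $B(\mathcal M)$ and satisfies
$$x^\delta(E)=r-\delta,\qquad x^\delta(\Lambda_j)=1,\qquad x^\delta_w=\delta .$$

**Theorem V.2.** *For all sufficiently small $\delta>0$, no rounding of $x^\delta$ satisfies the cylinder inequalities.*

Suppose otherwise. Then there is a sequence $\delta\to0$ with roundings $X=X_\delta$ of $x^\delta$ that satisfy (1) and (2). In the next two subsections we use them to construct a universal weight. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $\mathcal M$ but not on $\delta$.

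### B. Conditioning on a rare event

We begin with three observations.

- **(a)** If a line $\Lambda_j$ is empty, then $w\in X$. Indeed, $w$ is the only element outside $\Lambda_j$ with a non-zero $u_j$-coordinate.
- **(b)** Each line is full with probability at most $\delta$. Indeed, if $\Lambda_j$ is full, its two points span $f_j$, so $|X\cap E|\le r-1$. The non-negative variable $r-|X\cap E|$ has mean $\delta$.
- **(c)** Each line is full and empty with the same probability, because $\mathbf E|X\cap\Lambda_j|=1$.

Let $\mathcal A$ be the event that $w\in X$ and no line is empty.

**Lemma V.3.** *We have $\Pr[\mathcal A]=\Omega(\delta^2)$. The probability that $w\in X$ and at least two lines are full is $O(\delta^3)$.*

*Proof:* Let $\Gamma$ and $\Gamma'$ be two-element subsets of different lines. By (1) and (b),
$$\Pr[\Gamma\cup\{w\}\subseteq X]\le\delta^2,\qquad\Pr[\Gamma\cup\Gamma'\subseteq X]\le\delta^2,\qquad\Pr[\Gamma\cup\Gamma'\cup\{w\}\subseteq X]\le\delta^3.\tag{6}$$
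The second statement follows by a union bound.

For the first statement, we may assume that $\Pr[\mathcal A]<\delta/2$. Since $\Pr[w\in X]=\delta$, some line $\Lambda_j$ is then empty with probability at least $\delta/(2m)$. By (c), it is full with the same probability. By (6), with probability $\Omega(\delta)$ the line $\Lambda_j$ is full, no other line is full, and $w\notin X$.

Hence some base $B$ of this kind has $\Pr[X=B]=\Omega(\delta)$. By (a), all lines other than $\Lambda_j$ are single in $B$. Write
$$B=U\cup\Gamma\cup\beta,$$
where $U=B\cap E$, $\Gamma=B\cap\Lambda_j$, and $\beta$ consists of the $m-1$ points on the other lines. Then $|U|=r-1$.

By (1) and (b), $\Pr[X=B]\le\Pr[\Gamma\cup\beta\subseteq X]\le\delta\Pr[\beta\subseteq X]$. So $\Pr[\beta\subseteq X]=\Omega(1)$. Consider the disjoint sets
$$S=\beta\cup\{w\},\qquad T=N\setminus(B\cup\Lambda_j\cup\{w\}).$$
By (a) and (2),
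$$\Pr[S\subseteq X]\ \ge\ \Pr[\beta\subseteq X,\ \Lambda_j\cap X=\emptyset]\ \ge\ \Pr[\beta\subseteq X]\cdot\frac{\delta}{2m}\ =\ \Omega(\delta).$$
Also $\Pr[T\cap X=\emptyset]\ge\Pr[X=B]=\Omega(\delta)$. A second application of (2) gives
$$\Pr[S\subseteq X,\ T\cap X=\emptyset]=\Omega(\delta^2).$$
On this event, $S\subseteq X\subseteq U\cup S\cup\Lambda_j$. Since $|U\cup S|=r+m-1$, the line $\Lambda_j$ is not empty. The event is therefore contained in $\mathcal A$. ∎

Pass to a subsequence along which the law of $X$ conditioned on $\mathcal A$ converges to a distribution $\pi$. By Lemma V.3, every base in the support of $\pi$ has at most one full line. Define $J$, $\Gamma$ and $Z$ as follows.

- If some base in the support of $\pi$ has a full line $\Lambda_j$, fix one such base. Let $J=\{j\}$, let $\Gamma$ be its two points on $\Lambda_j$, and let $Z=\operatorname{span}(f_j)$.
- Otherwise, let $J=\Gamma=\emptyset$ and $Z=0$.

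Put $I=\{1,\dots,m\}\setminus J$. In both cases,
$$\pi\big(\{B:\ \Gamma\subseteq B\text{ and some }\Lambda_i\text{ with }i\in I\text{ is full in }B\}\big)=0.\tag{7}$$

### C. Extracting the weight

For $c\in\mathbb F_p^I$, let
$$\Pi(c)=\{w\}\cup\Gamma\cup\{u_i+c_if_i:i\in I\},\qquad\qquad e(c)=\sum_{i\in I}c_if_i .$$
The span of $\Pi(c)$ projects onto $\mathbb F_p^m$. Its intersection with $V$ is $Z+\operatorname{span}(e(c))$, as one sees from the identity
$$\sum_{i\in I}(u_i+c_if_i)+\sum_{j\in J}u_j-w=e(c).$$
Also $|\Pi(c)|=m+1+\dim Z$. Consequently, for $U\subseteq E$,
$$U\cup\Pi(c)\text{ is a base}\iff U\in\mathcal U(Z)\text{ and }e(c)\notin H_U.\tag{8}$$
Write $\pi(U,c)$ for the $\pi$-probability of the set $U\cup\Pi(c)$. By the choice of $\Gamma$, these numbers are not all zero.

**Lemma V.4.** *For every $c\in\mathbb F_p^I$ and $t\in E$,*
$$\sum_{U\in\mathcal U(Z)}\pi(U,c)\,\big(y_t-\mathbf 1[t\in U]\big)\ge0 .$$

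*Proof:* By (1),
$$\Pr[\Pi(c)\cup\{t\}\subseteq X]\le x^\delta_t\,\Pr[\Pi(c)\subseteq X].$$
Both events are contained in $\mathcal A$. Divide by $\Pr[\mathcal A]$ and pass to the limit, noting that $x_t^\delta\to y_t$. By (7), every base in the support of $\pi$ that contains $\Pi(c)$ has the form $U\cup\Pi(c)$ with $U\subseteq E$. The lemma now follows from (8). ∎

**Lemma V.5.** *Let $U\in\mathcal U(Z)$ and $i\in I$. If $f_i\in\operatorname{span}(U)$, then $\pi(U,c)$ does not depend on $c_i$.*

*Proof:* Fix the other coordinates of $c$. For $s\in\mathbb F_p$, let $B_s$ be the set $U\cup\Pi(c)$ with $c_i=s$. Since $f_i\in H_U$, (8) shows that either all or none of the sets $B_s$ are bases. We may assume that all of them are.

Let $T=N\setminus(B_0\cup\Lambda_i)$, and let $B$ be a base disjoint from $T$. Since $|B_0\setminus\Lambda_i|=r+m-1$, the line $\Lambda_i$ is not empty in $B$. There are two possibilities.

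- If $\Lambda_i$ is single, then $B$ is one of the sets $B_s$.
- If $\Lambda_i$ is full, then $B$ omits exactly one element of $B_0\setminus\Lambda_i$. Two points of $\Lambda_i$ together with $U$ are dependent, because $f_i\in\operatorname{span}(U)$. So the omitted element lies in $U$. Thus $B$ contains $w$ and $\Gamma$ and has no empty line, and $\pi(B)=0$ by (7).

In particular, the event $T\cap X=\emptyset$ is contained in $\mathcal A$. Apply (2) with $S=\{u_i+sf_i\}$, divide by $\Pr[\mathcal A]$, and pass to the limit. The marginal of $u_i+sf_i$ tends to $1/p$, so
$$\pi(B_s)\ \ge\ \frac1p\sum_{s'\in\mathbb F_p}\pi(B_{s'})\qquad\text{for every }s .$$
Hence the $p$ numbers $\pi(B_s)$ are equal. ∎

*Proof of Theorem V.2:* For $U\in\mathcal U(Z)$ and $e\in V$, define
$$\psi(U,e)=\sum_{c:\ e(c)\in e+Z}\pi(U,c).$$
By (8), this vanishes when $e\in H_U$. By definition, it does not change when a vector of $Z$ is added to $e$.

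It also does not change when a vector $f_i\in\operatorname{span}(U)$ is added to $e$. Such an index $i$ lies in $I$, because $\operatorname{span}(U)\cap Z=0$. Increasing $c_i$ by one then maps the terms of $\psi(U,e)$ bijectively to those of $\psi(U,e+f_i)$, and it preserves their values by Lemma V.5.

The space $\operatorname{span}(U)$ has codimension at most two, so these vectors $f_i$ span it by Lemma V.1. Therefore $\psi(U,\cdot)$ is constant on each coset of $H_U$. Let $\varphi(U)$ be the sum of its values on the $p-1$ cosets other than $H_U$. Then $\varphi$ is non-negative and not identically zero.

If $e\notin H_U$, the non-zero multiples of $e$ meet each of these $p-1$ cosets exactly once. Thus, for every $e\in V$,
$$\sum_{s\in\mathbb F_p\setminus\{0\}}\psi(U,se)=\varphi(U)\,\mathbf 1[e\notin H_U].$$
Sum the inequality of Lemma V.4 over all pairs $(s,c)$ with $s\ne0$ and $e(c)\in se+Z$. By the last identity, the result is (3). So $\varphi$ is a universal weight for $(y,Z)$. Since $Z$ lies in the sum of three blocks, this contradicts Lemma IV.3. ∎

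*Proof of Theorem II.1:* Let $x=x^\delta$ for a rational $\delta$ covered by Theorem V.2. If no $\varepsilon$ worked, compactness would give a random independent set with marginals exactly $x$ that satisfies the cylinder inequalities. Its expected size would equal the rank, so it would be a base with probability one. This contradicts Theorem V.2. ∎

## VI. Remaining Proofs

### A. Positive results

We use a standard fact about maximum entropy distributions. Give each base $B$ a weight $\rho(B)>0$, and let $x$ lie in the relative interior of $B(\mathcal M)$. Then the convex function
$$z\ \mapsto\ \ln\sum_B\rho(B)e^{z(B)}-\langle z,x\rangle$$
attains its minimum on $\mathbb R^N$. At a minimizer the gradient vanishes, so the distribution proportional to $\rho(B)e^{z(B)}$ has marginals $x$. In both proofs below, boundary points are handled by taking limits.

*Proof of 2) $\Rightarrow$ 1) in Theorem I.1:* The entries of a matrix representing $\mathcal M$ generate a finitely generated field of characteristic zero, and such a field embeds in $\mathbb C$. So $\mathcal M$ is represented by a complex matrix $A$ of full row rank. Take $\rho(B)=|\det A_B|^2$. The distribution proportional to $\rho(B)e^{z(B)}$ is the determinantal measure of the row space of $A\operatorname{diag}(e^{z_i/2})$. Determinantal measures of subspaces of $\mathbb C^N$ are negatively associated [16]. ∎

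*Proof of Proposition II.3:* Take $\rho\equiv1$, and let $\mu$ be the resulting distribution. Greene's exchange theorem [12] says that for bases $B_1,B_2$ and any $C\subseteq B_1\setminus B_2$, there is $C'\subseteq B_2\setminus B_1$ such that
$$B_3=(B_1\setminus C)\cup C'\qquad\text{and}\qquad B_4=(B_2\setminus C')\cup C$$
are bases. The exchange preserves the union and the intersection of the pair. So $\mu(B_1)\mu(B_2)=\mu(B_3)\mu(B_4)$, and a given pair $(B_3,B_4)$ arises from at most $4^r$ pairs $(B_1,B_2)$.

For (1), let $B_1\supseteq S\cup T$, let $B_2$ be arbitrary, and take $C=T\setminus B_2$. Then $B_3\supseteq S$ and $B_4\supseteq T$. For (2), let $B_1\supseteq S$ and $B_2\cap T=\emptyset$, and take $C=B_1\cap T$. Then $B_3$ contains $S$ and avoids $T$. In each case, summing over $(B_1,B_2)$ gives the inequality with the factor $4^r$. ∎

### B. Exponential violation

We take a direct sum of many copies of the counterexample. A rounding need not treat the copies independently, so we first show that it is close to a product distribution. The tool is the following theorem; see [8] for improved constants.

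**Theorem VI.1** (Kalton and Roberts [15])**.** *Let $h$ be a real function on the subsets of a finite set, with $h(\emptyset)=0$. Suppose that $|h(I\cup I')-h(I)-h(I')|\le\kappa$ for all disjoint $I,I'$. Then there are reals $g_l$ such that $|h(I)-\sum_{l\in I}g_l|\le45\kappa$ for all $I$.*

*Proof of Theorem II.2:* Let $\mathcal M$ and $x$ be as in Theorem II.1. Let $N$ be the ground set, $\mathcal B$ the set of bases, and $b=|\mathcal B|$. By compactness, there is $\gamma>0$ such that every distribution on $\mathcal B$ whose marginals are all within $\gamma$ of $x$ violates some instance of (1) or (2) by at least $\gamma$. In that instance the left-hand side is positive, and it is at least $1+\gamma$ times the right-hand side. Choose $\xi>0$ so small that
$$\xi+|N|\sqrt{184b\xi}\le\frac\gamma2\qquad\text{and}\qquad(1+1104b)\,\xi<\frac{\ln(1+\gamma)}4.\tag{9}$$

Take the direct sum of $\ell$ copies of $\mathcal M$, with the point $x$ in each copy. Put $n=\ell|N|$ and $c=\xi/|N|$. Suppose that a random base $X=(X_1,\dots,X_\ell)$, with law $\mu$, has total marginal error at most $\xi\ell$ and satisfies the cylinder inequalities up to the factor $K=e^{\xi\ell}$.

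*Step 1: $\mu$ is close to a product distribution.* Let $B\in\mathcal B^\ell$ and $I\subseteq\{1,\dots,\ell\}$. The event $X_I=B_I$ says that $X$ contains a certain set. Since all bases have the same size, it can equally be described by saying that $X$ avoids a certain set. So for disjoint $I$ and $I'$,
$$K^{-1}\Pr[X_I=B_I]\Pr[X_{I'}=B_{I'}]\ \le\ \Pr[X_{I\cup I'}=B_{I\cup I'}]\ \le\ K\Pr[X_I=B_I]\Pr[X_{I'}=B_{I'}].\tag{10}$$
By the lower bound, the support of $\mu$ is a product $\mathcal B_1\times\dots\times\mathcal B_\ell$.

Fix a point $O$ of the support, and define $h(B)=\ln(\mu(B)/\mu(O))$ on the support. Let $B^I$ agree with $B$ on $I$ and with $O$ elsewhere. For disjoint $I,I'$, apply (10) for the partition into $I$ and its complement to each of the four points $B^{I\cup I'}$, $O$, $B^I$ and $B^{I'}$. The marginal factors cancel, and we obtain
$$\big|h(B^{I\cup I'})-h(B^I)-h(B^{I'})\big|\le4\xi\ell.\tag{11}$$

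For $A\in\mathcal B$ and $I\subseteq\{l:A\in\mathcal B_l\}$, let $h_A(I)$ be the value of $h$ at the point that equals $A$ in the copies of $I$ and agrees with $O$ elsewhere. By (11) and Theorem VI.1, there are reals $g_l(A)$ with
$$\Big|h_A(I)-\sum_{l\in I}g_l(A)\Big|\le180\,\xi\ell.$$
Given $B$ in the support, partition the copies into at most $b$ classes according to the value of $B_l$. Use (11) to separate the classes, and the last bound on each class. This gives
$$\Big|h(B)-\sum_{l=1}^\ell g_l(B_l)\Big|\le\Delta:=184\,b\,\xi\ell .$$
Let $\lambda_l$ be the distribution on $\mathcal B_l$ proportional to $e^{g_l}$, and let $\lambda=\lambda_1\otimes\dots\otimes\lambda_\ell$. Since $\mu$ and $\lambda$ both have total mass one,
$$e^{-2\Delta}\lambda\le\mu\le e^{2\Delta}\lambda.\tag{12}$$
In particular, $\lambda$ satisfies the cylinder inequalities up to the factor $Ke^{6\Delta}=e^{(1+1104b)\xi\ell}$.

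*Step 2: most factors have nearly the right marginals.* Fix $i\in N$ and signs $s_l\in\{\pm1\}$, and let $Y=\sum_l s_l\mathbf 1[i\in X_l]$. For $\tau>0$, Jensen's inequality, (12) and Hoeffding's lemma give
$$\tau(\mathbf E_\mu Y-\mathbf E_\lambda Y)\ \le\ \ln\mathbf E_\mu\, e^{\tau(Y-\mathbf E_\lambda Y)}\ \le\ 2\Delta+\tau^2\ell/8 .$$
Taking $\tau=4\sqrt{\Delta/\ell}$ and the best choice of signs, we get
$$\sum_l\big|\Pr_\mu[i\in X_l]-\Pr_\lambda[i\in X_l]\big|\le\sqrt{\Delta\ell}.$$
So the total marginal error of $\lambda$ is at most $\xi\ell+|N|\sqrt{\Delta\ell}$, which is at most $\gamma\ell/2$ by (9). Hence at least $\ell/2$ of the factors $\lambda_l$ have all their marginals within $\gamma$ of $x$.

*Step 3: the violations multiply.* Each of these factors violates an instance of (1) or (2), with sets $S_l$ and $T_l$, by a factor of at least $1+\gamma$. At least $\ell/4$ of them violate the same one of the two inequalities. Let $S$ and $T$ be the unions of the corresponding sets $S_l$ and $T_l$.

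Since $\lambda$ is a product distribution, the left-hand side of that inequality for $S$ and $T$ is positive, and it is at least $(1+\gamma)^{\ell/4}$ times the right-hand side. By (9), this factor exceeds $e^{(1+1104b)\xi\ell}$, which contradicts Step 1. ∎
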